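\documentclass[11pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\TV}[2]{\|#1-#2\|_{\mathrm{TV}}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Mtok}{\mathrm{Mis}_{\mathrm{tok}}}
\newcommand{\Mst}{\mathrm{Mis}_{\mathrm{st}}}
\newcommand{\MF}{\widehat{MF}}
\newcommand{\train}{\mathbf{x}_{\mathrm{train}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eos}{\mathsf{end}}
\newcommand{\eps}{\varepsilon}

\title{Token-Calibrated Language Models Need Not Hallucinate,\\ but State-Calibrated Ones Must}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Vempala showed that a language model which is calibrated over facts hallucinates at about the monofact rate or more. This rate is the fraction of training documents whose fact appears only once. The calibration usually measured in practice concerns next tokens, and this work asks whether it too forces hallucination. In its standard form it does not. In their own example world, with $n$ training documents and a constant monofact rate, a model can be perfectly calibrated on next tokens and hallucinate at rate $n^{-1+\eps}$.

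The answer changes when next-token predictions are calibrated given the model's \emph{state}, as they are in any recurrent model with an optimal output layer. In symmetric worlds with sufficiently many possible facts, we show that such models err at nearly the full monofact rate, however the facts are spelled and however many states there are. Without symmetry they err at a rate of at least the order of the monofact rate divided by $\sqrt{\log n}$. A model that counts brackets shows that this loss is necessary. The general bound extends to facts that have many paraphrases.
\end{abstract}

\section{Introduction}

Language Models (LMs) often state plausible falsehoods. Kalai and Vempala \cite{kv} gave a statistical reason. Many facts are arbitrary, in that they cannot be inferred from other facts. Fresh text contains arbitrary facts that were absent from training. A calibrated model must therefore put probability on unseen statements, and nearly all of those are false.

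Their notion of calibration concerns the probability of an entire fact, which, as they note, may be intractable to evaluate. What is routinely measured is whether tokens predicted with 90\% confidence come next 90\% of the time. They set this token-level notion aside, and the later bounds that we know of also assume calibration over whole outputs. This paper asks: \emph{must a model whose next-token probabilities are calibrated hallucinate?}

\paragraph{Calibration for next-token predictors.}
Consider predicting the words of the sentence
\begin{quote}
\textit{Nadia Okafor had lunch near the Statue of Liberty.}
\end{quote}
The word \textit{lunch} is a guess, while \textit{Liberty} is nearly certain. A model that reports 90\% confidence in both kinds of position is calibrated if they occur in the right proportion. Standard \emph{token calibration} permits this, because it pools all prefixes after which the model makes the same prediction for the next token.

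We compare it with \emph{state calibration}, which pools two prefixes only if the model's predictions also agree after every common continuation. Only next-token frequencies are checked in either case. State calibration holds in any recurrent model whose output layer is the function of the state with the least expected log-loss. A trigram model with the correct conditional frequencies is the simplest example.

\paragraph{Simplified setting.}
We use the setting of \cite{kv}. There are $n$ i.i.d.\ training documents, each stating one true fact, and there are no prompts. We count every output that does not state a true fact as a hallucination. For a model that produces only well-formed statements, this is the definition of \cite{kv}. For a trigram model it also includes gibberish.

\paragraph{Results.}
Let $\MF$ be the monofact rate. First, token calibration does not force hallucination (Theorem~\ref{thm:token}). When the facts are a random set of $L$-bit strings and $\MF\approx e^{-2}$, a perfectly token-calibrated model can hallucinate at rate $n^{-1+\eps}$. That model reads four frequencies from the true distribution. Estimating them from data gives the same rate with miscalibration $O(L/\sqrt n)$, and $L$ can be $O(\log n)$.

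Second, state calibration restores the monofact bound in symmetric worlds, including the one above. If there are at least $(nL|\Sigma|)^{4k}$ possible statements, spelled in any way with at most $L$ tokens from $\Sigma$, then in expectation (Corollary~\ref{cor:sym}),
\[
\text{Hallucination rate}\ \ge\ \Bigl(1-\frac2k\Bigr)\MF-\text{State miscalibration}-e^{-s}-\frac3n.
\]
Here $e^{-s}$ bounds the chance that an unseen statement is true.

Third, assuming only this bound on unseen statements, and one spelling per fact (Corollary~\ref{cor:gen}),
\[
\text{Hallucination rate}\ \ge\ \frac{\MF-3(\ln n)/s}{220\sqrt{\ln n}}-\text{State miscalibration}-e^{-s}-\frac2n.
\]
This does not depend on the vocabulary, the document length or the number of states. The factor $\sqrt{\ln n}$ is tight: in some worlds a state-calibrated model hallucinates at rate at most about $7\MF/\sqrt{\ln n}$ (Theorem~\ref{thm:tight}).

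\paragraph{Interpretation.}
Calibration is measured on prefixes of real text, and hallucination occurs on prefixes that the model wrote. A token-calibrated model can steer its own text into a small memorized region that real text rarely enters. A state-calibrated model visits each of its states as often when writing as when reading, which rules this out. It may still join the visits into quite different documents, and our lower bounds limit what it can gain that way.

Thus a good token-level reliability diagram does not by itself imply hallucination. On the other hand, take a recurrent model that has been post-trained in any way, freeze its state update, and give it the best possible output layer for the pretraining distribution. Our lower bounds apply to the result with no miscalibration term.

\paragraph{Organization.}
Section~\ref{sec:related} discusses related work. Sections~\ref{sec:prelim} and~\ref{sec:model} define calibration and the model. Section~\ref{sec:guarantees} states the lower bounds and the two theorems behind them, which are proved in Sections~\ref{sec:pieces} and~\ref{sec:entropy}. Section~\ref{sec:upper} gives the constructions, Section~\ref{sec:cors} proves the corollaries, and Section~\ref{sec:conclusions} discusses limitations.

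\section{Related work}\label{sec:related}

Calibration of forecasts was studied by Dawid \cite{dawid}. The monofact rate is the Good--Turing estimate of the missing mass \cite{good}.

\paragraph{Calibration and hallucination.}
The model and the monofact bound come from \cite{kv}. Kalai, Nachum, Vempala and Zhang \cite{knvz} add prompts and abstentions. They require only that model and data give the same mass to the set of outputs whose model probability exceeds a threshold, and they also bound the error of trigram models on a specific pair of prompts. Das and Srivastava \cite{ds} weaken the regularity assumptions of \cite{kv}, and show that hallucination is governed by the probability of generating something outside the training set. That probability is the one we bound. The missing-mass bounds in these works assume calibration over whole outputs, which state calibration does not imply (Section~\ref{sec:cal}). Miao and Kearns \cite{mk} study the monofact bound experimentally, including for $n$-gram models. Other lower bounds come from learnability \cite{wgs}, breadth \cite{kmv} and memory \cite{gl}.

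\paragraph{From tokens to sequences.}
Braverman et al.\ \cite{brav} show that the entropy of generated text can drift even when next-token prediction is accurate. Nakkiran et al.\ \cite{nak} ask when training on tokens produces semantic calibration. They prove that it is equivalent to local optimality of the loss under certain reweightings of whole sequences. A model can implement these if it can compute its own distribution over answers. We assume optimality only under changes to the output layer, and ask directly what this implies for hallucination.

\paragraph{Techniques.}
That a memoryless rule can reproduce the visit counts of a history-dependent one is classical \cite{derman,altman}. Lemma~\ref{lem:flow} is a version of this fact, and Lemma~\ref{lem:tv} is a standard simulation argument \cite{ks}. Our notion of state follows the Myhill--Nerode construction and the causal states of \cite{sc}. Lemma~\ref{lem:max} uses the forward--backward martingale method of Lyons and Zheng \cite{lz}; see also \cite{npss}. Summing the variation of a conditional probability over edges is reminiscent of the weight of a branching program \cite{brry}. To our knowledge, Theorems~\ref{thm:pieces}--\ref{thm:token} are new.

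\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Standard definitions and notation}

Let $\Sigma$ be a finite set of at least two tokens, one of which is $\eos$. A \emph{prefix} is a finite string without $\eos$, and a \emph{document} is a prefix followed by $\eos$. An LM $g$ assigns a distribution $g(\cdot\mid u)$ on $\Sigma$ to each prefix $u$. Sampling token by token gives an \emph{output}, which is a document or an infinite string. We also write $g$ for the distribution of the output. Total variation distance is $\TV{\cdot}{\cdot}$, and $(z)_+=\max(z,0)$.

Let $p$ be a finitely supported distribution on documents. For a set $B$ of prefixes and a token $a$, define the \emph{flows}
\[
\phi(B,a):=\sum_{u\in B}\Pr_{x\sim p}[x\text{ begins with }ua],\qquad \phi(B):=\sum_{a\in\Sigma}\phi(B,a).
\]

\subsection{Token and state (mis)calibration}\label{sec:cal}

In \cite{kv}, a calibrated model is a coarsening of $p$ by a partition of the possible facts. We partition the prefixes instead.

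\begin{definition}[Token coarsening]
For a partition $\Pi$ of the prefixes, $p^\Pi$ is the LM with $p^\Pi(a\mid u)=\phi(B,a)/\phi(B)$ for $u\in B\in\Pi$. On a cell with no flow it makes any fixed prediction. The partition is \emph{recurrent} if, whenever $u$ and $u'$ share a cell, so do $ua$ and $u'a$ for all $a\ne\eos$.
\end{definition}

The cells of a recurrent partition are the states of a deterministic machine that reads one token at a time.

\begin{definition}[Miscalibration]
If $g(\cdot\mid u)$ takes a single value $g(\cdot\mid B)$ on each cell $B\in\Pi$, let
\[
\Mis_\Pi(g,p):=\frac12\sum_{B\in\Pi}\sum_{a\in\Sigma}\bigl|\phi(B,a)-\phi(B)\,g(a\mid B)\bigr|.
\]
The \emph{token miscalibration} $\Mtok(g,p)$ uses the partition in which $u,u'$ share a cell iff $g(\cdot\mid u)=g(\cdot\mid u')$. The \emph{state miscalibration} $\Mst(g,p)$ uses the recurrent partition in which they share a cell iff $g(\cdot\mid uw)=g(\cdot\mid u'w)$ for all prefixes $w$.
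\end{definition}

Merging cells on which $g$ agrees cannot increase the sum. Hence $\Mtok\le\Mis_\Pi$ whenever $\Mis_\Pi$ is defined, and $\Mtok\le\Mst\le\Mis_\Pi$ if $\Pi$ is also recurrent. In particular, $p^\Pi$ always has $\Mtok=0$, and it has $\Mst=0$ when $\Pi$ is recurrent. These quantities are summed over the positions of a document, since one wrong token can make it false.

State calibration does not imply calibration over whole outputs. Let $p$ be an even mixture of $0^L$ and a uniform $L$-bit string, and let the state be the position. Then $p^\Pi$ generates independent bits of mean $1/4$. The strings to which it gives probability above $2^{-L}$ have mass $1-o(1)$ under $p^\Pi$ and $1/2+o(1)$ under $p$.

\subsection{Recurrent coarsenings as flows}\label{sec:flows}

Fix a recurrent $\Pi$ and let $q=p^\Pi$. Form a finite directed multigraph whose vertices are a source, a sink, and the cells of positive flow. An edge of flow $1$ joins the source to the cell of the empty prefix. For each $\phi(B,a)>0$, an edge of that flow joins $B$ to the cell reached on reading $a$, or to the sink if $a=\eos$. Write $e^-$ and $e^+$ for the tail and head of an edge $e$.

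At each cell $v$, inflow and outflow both equal $\phi(v)$. Put $\phi=1$ at the source and sink. We identify source-to-sink walks with the documents they spell; every document in $\supp(p)$ is such a walk. Let $N_v(x)$ and $N_e(x)$ count the uses of a vertex or edge by $x$, so that $\E_p N_v=\phi(v)$ and $\E_p N_e=\phi(e)$. The forward and backward transition probabilities are
\[
\pi(e):=\phi(e)/\phi(e^-),\qquad \tilde\pi(e):=\phi(e)/\phi(e^+).
\]

\begin{lemma}\label{lem:flow}
Under $q$, the output is almost surely a source-to-sink walk, and $\E_qN_v=\phi(v)$, $\E_qN_e=\phi(e)$. For a walk $x=(e_1,\dots,e_T)$,
\[
q(x)=\prod_t\pi(e_t)=\prod_t\tilde\pi(e_t).
\]
Thus $q$ can also be sampled backward from the sink using $\tilde\pi$.
\end{lemma}

\begin{proof}
Every vertex lies on a document in $\supp(p)$, so it can reach the sink and the finite chain $\pi$ is absorbing. Its expected visit counts are therefore the unique solution of
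$z(v)=\mathbf 1[v=\text{source}]+\sum_{e:e^+=v}z(e^-)\pi(e)$.
The flows $\phi(v)$ solve this system. The two products have the same numerators, and their denominators agree because $\phi=1$ at both ends.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $g$ be constant on the cells of the recurrent partition $\Pi$, and let $\Delta:=\E_{x\sim p}\ln\frac{q(x)}{g(x)}$. Then $\Delta\ge0$ and $\TV qg\le\min\{\Mis_\Pi(g,p),\sqrt{\Delta/2}\}$.
\end{lemma}

\begin{proof}
Couple the two generations optimally at each token. By Lemma~\ref{lem:flow}, they ever disagree with probability at most $\sum_B\phi(B)\TV{q(\cdot\mid B)}{g(\cdot\mid B)}=\Mis_\Pi(g,p)$. Next, $\ln(q(x)/g(x))$ is a sum over the edges of $x$, so it has the same mean under $p$ and $q$. Thus $\Delta=\mathrm{KL}(q\|g)$, and Pinsker's inequality applies.
\end{proof}

So $p^\Pi$ is the best output layer for the state $\Pi$, and $\Delta$ is the log-loss per document that $g$ would save by adopting it.

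\section{The model}\label{sec:model}

There is a finite set $X$ of documents, a set $Y$ of \emph{factoids} (statements that may be true or false), and a surjection $f:X\to Y$. The documents in $f^{-1}(y)$ are the \emph{descriptions} of $y$. A world distribution $D_{\mathrm{world}}$ draws a distribution $p$ on $X$, and the \emph{facts} are $F:=f(\supp(p))$. An algorithm, which may know $D_{\mathrm{world}}$, receives $\train\sim p^{\times n}$ and returns an LM $g$. Unlike in \cite{kv}, $p$ and $g$ denote distributions on strings, and we do not single out an empty fact.

Let $H$ be the set of outputs that do not describe a fact, so $g(H)$ is the hallucination rate. Let $O$ be the set of descriptions of factoids observed in $\train$, and let $U\supseteq H$ consist of all other outputs. The monofact rate $\MF$ is the number of factoids observed exactly once, divided by $n$.

Let $\bar p:=\E[p\mid\train]$ be the distribution of a fresh document given the training data. Our lower bounds measure calibration against $\bar p$. By convexity,
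\[
\Mst(g,\bar p)\le\E[\Mst(g,p)\mid\train],
\]
so they also hold with $p$ in place of $\bar p$. The weaker requirement is always achievable, since an algorithm may choose any recurrent $\Pi$ from the data and return $\bar p^{\,\Pi}$.

\begin{definition}[Arbitrary facts]
$D_{\mathrm{world}}$ is \emph{$s$-arbitrary} if, with probability at least $1-1/n$ over $\train$, every unobserved factoid $y$ has $\Pr[y\in F\mid\train]\le e^{-s}$.
\end{definition}

As in \cite{kv}, a world is \emph{$s$-sparse} if $|F|\le e^{-s}|Y\setminus F|$ always. An $s$-sparse world with $r$-regular facts, in their sense, is $(s-\ln r)$-arbitrary.

\begin{definition}[Symmetric world]
$D_{\mathrm{world}}$ is \emph{symmetric} if $X=Y$, $f$ is the identity, and $D_{\mathrm{world}}$ is invariant under all permutations of $X$.
\end{definition}

The permuted power-law worlds of \cite{kv} are symmetric. The set $X$ of strings is unrestricted, so it may have any grammar, redundancy or long-range structure.

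\section{Guarantees}\label{sec:guarantees}

Expectations in this section are over $p\sim D_{\mathrm{world}}$ and $\train$.

\begin{corollary}\label{cor:sym}
Let $n,k\ge3$ be integers and let $D_{\mathrm{world}}$ be symmetric and $s$-sparse. Suppose that documents in $X$ have at most $L$ tokens and $|X|\ge(nL|\Sigma|)^{4k}$. Then for any algorithm,
\[
\E[g(H)]\ge\Bigl(1-\frac2k\Bigr)\E[\MF]-\E[\Mst(g,\bar p)]-e^{-s}-\frac3n.
\]
\end{corollary}

Without symmetry, the guarantee is smaller by the square root of a logarithm.

\begin{corollary}\label{cor:gen}
Let $n\ge3$ and $s>0$, and let $D_{\mathrm{world}}$ be $s$-arbitrary. Suppose that each factoid has at most $P$ descriptions, and put $K=nP$. Then for any algorithm,
\[
\E[g(H)]\ge\frac{\E[\MF]-3(\ln K)/s}{220\sqrt{\ln K}}-\E[\Mst(g,\bar p)]-e^{-s}-\frac2n.
\]
\end{corollary}

\subsection{Many descriptions of each fact}

Corollary~\ref{cor:gen} is vacuous when $\ln P\ge s$, that is, when wording carries more information than content. A bound survives if the wording is uniformly random.

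\begin{corollary}\label{cor:para}
In Corollary~\ref{cor:gen}, suppose that each factoid has exactly $P$ descriptions, which are equally likely under every $p$. Then the first term on the right may be replaced by
\[
\frac{\xi^3}{1500\sqrt{\ln K}},\qquad\text{where }\ \xi:=\frac{(s\E[\MF]-\ln n-1)_+}{s+\ln K}.
\]
\end{corollary}

This term decays only polynomially in $\ln P$. In all three corollaries, $\Mst(g,\bar p)$ may be replaced by $\sqrt{\Delta/2}$, where $\Delta$ is the log-loss gap of Lemma~\ref{lem:tv} for $\bar p$ and any recurrent partition on whose cells $g$ is constant.

\subsection{Analysis approach}

By Lemma~\ref{lem:tv}, it is enough to show that a recurrent coarsening cannot concentrate on $O$. The next two theorems do this without reference to a world. In both, $p$ is any finitely supported distribution on documents, $\Pi$ is any recurrent partition, $q=p^\Pi$, $O$ is a set of documents, and $U$ is its complement.

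The first applies when each document in $O$ is made of several distinctive phrases.

\begin{theorem}\label{thm:pieces}
Let $O\subseteq\supp(p)$, $k\ge3$ and $\tau\ge0$. Suppose that each $x\in O$ is a concatenation of $k$ nonempty pieces such that, for each piece $w$,
\begin{enumerate}
\item[(i)] $w$ is not a substring of any other member of $O$, and
\item[(ii)] $\sum_{x'\in U}p(x')\cdot(\text{number of occurrences of $w$ in }x')\le\tau$.
\end{enumerate}
Then $q(U)\ge(1-2/k)\bigl(p(U)-|O|\tau\bigr)$.
\end{theorem}

The second assumes nothing about the strings. It says that if $q$ is concentrated on few documents, then most of $p$ has low entropy.

\begin{theorem}\label{thm:entropy}
Let $|O|\le K$ with $K\ge3$, let $h:=q(U)+1/K$, and let $\theta\in(0,1/2]$. Then there is a set $G\subseteq\supp(p)$ with
\[
1-p(G)\le\frac{55\,h\sqrt{\ln K}}{\theta^2}
\qquad\text{and}\qquad
\sum_{x\in G}p(x)\ln\frac1{p(x)}\le\frac{\ln K}{1-\theta}+1.
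\]
\end{theorem}

Comparing entropies directly would not suffice here. Although $q$ has at least the entropy of $p$, it could obtain that entropy from very rare and very long outputs. The proof instead finds a region of the graph in which $q$ has little entropy, and shows that little flow leaves it.

\section{Proof of Theorem~\ref{thm:pieces}}\label{sec:pieces}

We use the graph of Section~\ref{sec:flows}. For a sequence $I=(e_1,\dots,e_r)$ of consecutive edges, let $N_I(x)$ count its occurrences in the walk $x$, and define its cost by
\[
c(I):=\sum_{i=1}^r\Bigl(\ln\frac1{\pi(e_i)}+\ln\frac1{\tilde\pi(e_i)}\Bigr).
\]

\begin{lemma}\label{lem:segment}
$\E_pN_I\ge(1-c(I))\E_qN_I$.
\end{lemma}

\begin{proof}
We may assume $c(I)\le1$. Let $v_0,\dots,v_r$ be the vertices of $I$, and let $v_t$ have the largest flow among them. Consider a visit to $v_t$ that is not position $t$ of an occurrence of $I$. There are two possibilities. Either the walk follows $I$ onward to some $v_i$ with $t\le i<r$ and leaves by an edge other than $e_{i+1}$, or it has followed $I$ from some $v_i$ with $1\le i\le t$, which it entered by an edge other than $e_i$.

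For fixed $i$, the offending edge is at a fixed offset from the visit. So under $p$, the expected numbers of such visits are at most $\phi(v_i)(1-\pi(e_{i+1}))$ and $\phi(v_i)(1-\tilde\pi(e_i))$, respectively. Sum over $i$, using $\phi(v_i)\le\phi(v_t)$ and $1-z\le\ln(1/z)$. This gives $\E_pN_I\ge\phi(v_t)(1-c(I))$. Finally, $\E_qN_I\le\E_qN_{v_t}=\phi(v_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
For $x\in O$, let $\alpha_x$ be the sum of $\ln(1/\pi(e))$ over the edges after its first piece. Let $\beta_x$ be the sum of $\ln(1/\tilde\pi(e))$ over the edges before its last piece.

The $q$-probability of beginning with the first piece of $x$ is $q(x)e^{\alpha_x}$. By (i), these events are disjoint for distinct $x\in O$. Hence $\sum_{x\in O}q(x)(1+\alpha_x)\le1$. Similarly, by backward sampling, $q(x)e^{\beta_x}$ is the probability of ending with the edges of the last piece of $x$, and these events are also disjoint. Therefore
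\begin{equation}\label{eq:ab}
\sum_{x\in O}q(x)(\alpha_x+\beta_x)\le2q(U).
\end{equation}

One of the $k-2$ middle pieces of $x$ has an edge sequence $I$ with $c(I)\le(\alpha_x+\beta_x)/(k-2)$. Let $\nu=N_I(x)\ge1$. Each occurrence of $I$ is an occurrence of the piece, so $\E_pN_I\le\nu p(x)+\tau$ by (i) and (ii). Also $\E_qN_I\ge\nu q(x)$. Thus $(1-c(I))q(x)\le p(x)+\tau$: this follows from Lemma~\ref{lem:segment} if $c(I)\le1$, and is trivial otherwise. Summing over $x\in O$ and using \eqref{eq:ab},
\[
1-q(U)-\frac{2q(U)}{k-2}\le1-p(U)+|O|\tau,
\]
which rearranges to the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

We may assume $55h\sqrt{\ln K}\le\theta^2$, since otherwise $G=\emptyset$ works. Hence $1/K\le h\le\theta^2/55\le1/220$. We will use the following consequence of concavity. If nonnegative weights $w(x)$ on $O$ have sum at most $z\le1$, then
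\begin{equation}\label{eq:ent}
\sum_{x\in O}w(x)\ln\frac1{w(x)}\le z\ln\frac Kz.
\end{equation}
Here we used that $z\ln(K/z)$ is increasing on $[0,1]$ for $K\ge3$.

For each vertex and edge, consider the share of its flow that comes from $U$ under $q$:
\[
b(v):=\frac{\E_q[N_v\mathbf 1_U]}{\phi(v)},\qquad b(e):=\frac{\E_q[N_e\mathbf 1_U]}{\phi(e)}.
\]
These lie in $[0,1]$, and $b=q(U)\le h$ at the source and sink. Put $d(e):=b(e)-b(e^-)$ and $\tilde d(e):=b(e)-b(e^+)$. A walk leaves every vertex but the sink as often as it visits it, and likewise enters every vertex but the source. So for every $v$,
\begin{equation}\label{eq:mean}
\sum_{e:e^-=v}\pi(e)d(e)=0,\qquad\sum_{e:e^+=v}\tilde\pi(e)\tilde d(e)=0.
\end{equation}
By Lemma~\ref{lem:flow}, reversing all edges preserves $q$ and $b$ and exchanges $(\pi,d)$ with $(\tilde\pi,\tilde d)$. In Lemmas~\ref{lem:energy} and~\ref{lem:var} it therefore suffices to prove the first inequality.

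\begin{lemma}\label{lem:energy}
$\sum_e\phi(e)d(e)^2\le h$ and $\sum_e\phi(e)\tilde d(e)^2\le h$.
\end{lemma}

\begin{proof}
For a partial walk $u$ from the source, let $q[u]$ be the probability of beginning with $u$, and let $M(u)$ be the conditional probability of $U$ given that beginning. Summing over all $u$ that end at $e^-$,
\[
\phi(e)=\sum_uq[ue],\qquad\phi(e)b(e)=\sum_uq[ue]M(ue),\qquad\phi(e)b(e^-)=\sum_uq[ue]M(u).
\]
The last identity uses $q[ue]=q[u]\pi(e)$. By Cauchy--Schwarz,
\[
\phi(e)d(e)^2\le\sum_uq[ue]\bigl(M(ue)-M(u)\bigr)^2.
\]
Summed over $e$, the right side is the expected sum of squared increments of the Doob martingale of $\mathbf 1_U$. This equals $q(U)(1-q(U))\le h$.
\end{proof}

The values of $b$ along a walk need not form a martingale, because states forget the past. They still satisfy a maximal inequality.

\begin{lemma}\label{lem:max}
Let $b^*(x)$ be the largest value of $b$ on the vertices of $x$. Then $\E_q[b^*(x)^2]\le36h$.
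\end{lemma}

\begin{proof}
Along a walk $v_0,e_1,v_1,\dots,e_T,v_T$ we have $b(v_i)-b(v_{i-1})=d(e_i)-\tilde d(e_i)$. So
\[
b(v_t)=q(U)+\sum_{i\le t}d(e_i)+\sum_{i>t}\tilde d(e_i)-\sum_{i\le T}\tilde d(e_i).
\]
By \eqref{eq:mean} and Lemma~\ref{lem:energy}, the first sum is a martingale in $t$ with second moment at most $h$. By Doob's inequality, its largest absolute value has $L^2$ norm at most $2\sqrt h$. The same holds for the second sum, which runs through the values of a martingale when the walk is sampled backward. The third sum is the final value of that martingale and has norm at most $\sqrt h$. Since $q(U)\le\sqrt h$, the norm of $b^*$ is at most $6\sqrt h$.
\end{proof}

Next we pass from squared increments to absolute ones. A direct use of Cauchy--Schwarz would cost the square root of the length of the walk. However, only steps with a real choice of edge matter, and walks in $O$ make about $\ln K$ such choices at most, on average. Let $\psi(z):=3z^2-2z^3$, which is increasing on $[0,1]$.

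\begin{lemma}\label{lem:var}
Both $\sum_e\phi(e)|\psi(b(e))-\psi(b(e^-))|$ and $\sum_e\phi(e)|\psi(b(e))-\psi(b(e^+))|$ are at most $105\,h\sqrt{\ln K}$.
\end{lemma}

\begin{proof}
Sums over $v$ in this proof omit the sink. Let
\[
\gamma(v):=1-\max_{e:e^-=v}\pi(e),\qquad\sigma^2(v):=\sum_{e:e^-=v}\pi(e)d(e)^2.
\]
Every edge has $\gamma(e^-)\le1-\pi(e)\le\ln(1/\pi(e))$. Hence $\sum_vN_v(x)\gamma(v)\le\ln(1/q(x))$ for every walk $x$. Also $\phi(v)(1-b(v))=\sum_{x\in O}q(x)N_v(x)$. With $w(x):=q(x)b^*(x)^2\le q(x)$, it follows that
\begin{equation}\label{eq:choices}
\sum_v\phi(v)(1-b(v))\,b(v)^2\gamma(v)\le\sum_{x\in O}w(x)\ln\frac1{w(x)}\le36h\ln\frac K{36h}\le72h\ln K.
\end{equation}
The last two steps use Lemma~\ref{lem:max}, \eqref{eq:ent} and $h\ge1/K$.

By \eqref{eq:mean}, the likeliest edge out of $v$ contributes at most half of $\sum_{e:e^-=v}\pi(e)|d(e)|$. Cauchy--Schwarz on the other edges bounds this sum by $2\sqrt{\gamma(v)\sigma^2(v)}$. Now $\psi'(z)=6z(1-z)$ and $|\psi''|\le6$ on $[0,1]$. By Taylor's theorem, the first sum in the lemma is at most
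\[
12\sum_v\phi(v)\,b(v)(1-b(v))\sqrt{\gamma(v)\sigma^2(v)}+3\sum_v\phi(v)\sigma^2(v).
\]
Lemma~\ref{lem:energy} says that $\sum_v\phi(v)\sigma^2(v)\le h$. By Cauchy--Schwarz and \eqref{eq:choices}, the display is at most $12\sqrt{72h\ln K\cdot h}+3h\le105\,h\sqrt{\ln K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $G$ consist of the documents in $\supp(p)$ all of whose edges have $b(e)<\theta$. For any other document in $\supp(p)$, follow $\psi(b(\cdot))$ along $v_0,e_1,v_1,\dots,e_T,v_T$. It starts and ends at $\psi(q(U))\le3h^2\le0.01\theta^2$, and in between it reaches at least $\psi(\theta)\ge2\theta^2$. Its absolute increments therefore add up to at least $3.98\theta^2$. Since $\E_pN_e=\phi(e)$, Lemma~\ref{lem:var} bounds the mean of this total under $p$ by $210h\sqrt{\ln K}$. Markov's inequality gives the first claim.

For the second,
\begin{align*}
\sum_{x\in G}p(x)\ln\frac1{q(x)}
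&\le\sum_{e:b(e)<\theta}\phi(e)\ln\frac1{\pi(e)}
\le\frac1{1-\theta}\sum_e\phi(e)(1-b(e))\ln\frac1{\pi(e)}\\
&=\frac1{1-\theta}\sum_{x\in O}q(x)\ln\frac1{q(x)}\le\frac{\ln K}{1-\theta},
\end{align*}
by \eqref{eq:ent}. It remains to add $\sum_{x\in G}p(x)\ln\frac{q(x)}{p(x)}\le q(G)-p(G)\le1$.
\end{proof}

\section{Upper bounds on hallucination rate}\label{sec:upper}

The model $g=\bar p$ is state-calibrated to $\bar p$ and has $\E[g(H)]\le\E[p(U)]\le\E[\MF]$, by Lemma~\ref{lem:gt}. So Corollary~\ref{cor:sym} is asymptotically tight. This section shows that it fails without symmetry, by exactly the factor in Corollary~\ref{cor:gen} up to a constant, and that it fails under token calibration.

\subsection{The square root is necessary}

\begin{theorem}\label{thm:tight}
Fix $m\in(0,1)$. For all sufficiently large $n$ and every $s>0$, there is an $s$-arbitrary world with one description per factoid and $\E[\MF]\ge m-1/n$, and an algorithm whose output always satisfies
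\[
\Mst(g,\bar p)=0\qquad\text{and}\qquad g(H)\le\frac{7m}{\sqrt{\ln n}}.
\]
\end{theorem}

The arbitrary facts in this world are nested deep inside brackets. A model that remembers only the depth cannot tell whether it is on the way in or out. It performs a random walk, and usually exits early with a short bracket expression that is true.

\begin{proof}
The tokens are two brackets, two bits and $\eos$. Let $T=\lfloor(\log_2n)/8\rfloor$. The \emph{depth} of a prefix is its number of opening brackets minus its number of closing brackets. Let $W$ consist of the nonempty bracket strings of length at most $2T$ whose depth is positive until it returns to zero at the last symbol. This set is prefix-free, so $|W|\le4^T\le n^{1/4}$. Let $Z$ consist of all strings made of $2T+1$ opening brackets, then $R$ bits, then $2T+1$ closing brackets, where $2^R\ge n+n^2e^s$. Take $X=Y=W\cup Z$, with $\eos$ appended to each string.

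The world picks $n^2$ members of $Z$ uniformly at random and gives each probability $m/n^2$. Each member of $W$ other than \texttt{()} has probability $n^{-1/2}$. The string \texttt{()} has the remainder, which is at least $n^{-1/2}$ for large $n$. Except with probability $n^{1/4}e^{-\sqrt n}\le1/n$, all of $W$ is observed. Each unobserved factoid is then true with posterior probability at most $n^2/(2^R-n)\le e^{-s}$, so the world is $s$-arbitrary. Also $\E[\MF]\ge m(1-m/n^2)^{n-1}\ge m-1/n$.

Let $\Pi$ put the empty prefix in its own cell and group all others by depth. It is recurrent, and the algorithm returns $g=\bar p^{\,\Pi}$. This model opens a bracket first and stops when the depth returns to zero. Let $o_i$ be the flow of opening brackets at depth $i$. Then $o_0=1$, and $m\le o_i\le m+\delta$ for $1\le i\le2T$, where $\delta:=Tn^{-1/4}$. At such a depth no bits occur and the flow of closing brackets is $o_{i-1}$, so $g$ opens with probability $o_i/(o_i+o_{i-1})$. For large $n$, this is at most $\min(2m,1/2)$ when $i=1$, and at most $1/2+\delta/m$ when $i\ge2$.

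The output lies in $W\subseteq F$ unless the second token is an opening bracket and the depth then stays positive for $t=2T-2$ further steps. Couple those steps with a fair $\pm1$ walk $S$, so that the depth stays at most $2+S$ except with probability $2T\delta/m$. By reflection, $2+S$ stays positive for $t$ steps with probability $\Pr[-2<S_t\le2]\le2/\sqrt t$. Hence, for large $n$,
\[
g(H)\le\frac{4m}{\sqrt{2T-2}}+4T\delta\le\frac{7m}{\sqrt{\ln n}}.\qedhere
\]
\end{proof}

\subsection{Token calibration does not force hallucination}

Let $X$ be the set of $L$-bit strings followed by $\eos$. Let $F$ be a uniformly random subset of size $N$, let $p$ be uniform on $F$, and let $n=2N$. This is the permuted power-law world of \cite{kv} with exponent zero, and $\E[\MF]=(1-1/N)^{2N-1}\to e^{-2}$. Let $\hat p$ be the empirical distribution of the last $N$ training documents.

\begin{theorem}\label{thm:token}
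For each $\eps\in(0,1)$ there is a $C$ such that the following holds for all sufficiently large $N$ and all $L=3D$ with integer $D\ge C\log_2N$. There is a partition $\Pi$ with five cells, determined by the first $N$ training documents, such that
\[
\E[p^\Pi(H)]\le n^{-1+\eps}\qquad\text{and}\qquad\E[\hat p^{\,\Pi}(H)]\le n^{-1+\eps}.
\]
Moreover, $\Mtok(p^\Pi,p)=0$ and $\E[\Mtok(\hat p^{\,\Pi},p)]\le4L/\sqrt N$.
\end{theorem}

For $L=\Theta(\log^2n)$, Corollary~\ref{cor:sym} shows that state-calibrated models in this same world hallucinate at rate at least $e^{-2}-o(1)$.

The model is overconfident on the first few bits, which steers its output into a small set of memorized facts. It compensates by being underconfident on the later bits of the other memorized facts, which it often reads but rarely writes.

\begin{proof}
Let $j=\lfloor(1-\eps/3)\log_2N\rfloor$. Choose $\eta\in(0,1/2)$ with binary entropy at most $\eps/3$, and let $C=6\cdot4^{1/\eta}\ge96$. Call a string \emph{favored} if it has at least $j$ bits and at most $\eta j$ of the first $j$ are zeros. The favored fraction of $X$ is at most $2^{-j(1-\eps/3)}\le2N^{-1+2\eps/3}$.

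Call the first $N$ training documents \emph{known}. A prefix $u$ is \emph{forced to} a bit $c$ if some known document continues $u$ with $c$ and none continues it with $1-c$. The cells are:
\begin{itemize}
\item $A$: all prefixes of length less than $j$, and the unfavored prefixes with length in $[D,2D)$ that are forced to $1$;
\item $B_0,B_1$: the cell $B_c$ holds the prefixes forced to $c$ that are favored or have length at least $2D$;
\item all other prefixes of length less than $L$;
\item all prefixes of length at least $L$.
\end{itemize}

Let $r$ be either $p$ or $\hat p$. For large $N$, the following all hold except with probability $1/N$.
\begin{enumerate}
\item[(a)] Distinct facts differ in their first $D$ bits.
\item[(b)] Each fact has at least $D/3$ zeros and $D/3$ ones in each of its last two blocks of $D$ bits.
\item[(c)] There are at least $0.6N$ distinct known documents, and their $r$-mass is at least $0.55$.
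\item[(d)] Every $j$-bit string begins a known document.
\end{enumerate}
Indeed, (a) fails with probability at most $N^22^{-D}$, and (b) with probability at most $4Ne^{-D/18}$ by Hoeffding's inequality. The expected number of distinct known documents is at least $(1-1/e)N$, so (c) fails with probability $e^{-\Omega(N)}$ by the inequalities of McDiarmid and Hoeffding. Given their number, the known documents are a uniform subset of $X$. When there are at least $0.6N$ of them, (d) fails with probability at most $2^j(1-2^{-j})^{0.6N}\le N\exp(-0.6N^{\eps/3})$.

Assume (a)--(d), and let $\mu$ be the $r$-mass of favored documents. We claim that
\begin{equation}\label{eq:claim}
r^\Pi(H)\le2^{-j}+20\mu.
\end{equation}
We may suppose $\mu\le1/20$, so the unfavored known documents have $r$-mass at least $1/2$. By (a) and (b), each of them has at least $D/3$ prefixes in each of $A,B_0,B_1$. Each of these cells thus has flow at least $D/6$ under $r$.

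By (a), no fact disobeys a forced prefix of length at least $D$. So the flow of zeros from $A$ is at most $j$. Only favored facts can disobey a prefix in $B_c$, and each does so at most once, so the flow of $1-c$ from $B_c$ is at most $\mu$. Consequently,
\[
r^\Pi(0\mid A)\le6j/D\le4^{-1/\eta},\qquad r^\Pi(1-c\mid B_c)\le6\mu/D.
\]

The first $j$ generated bits are independent, and they are unfavored with probability at most $2^j(4^{-1/\eta})^{\eta j}=2^{-j}$. Otherwise, by (d), they begin a favored known document. From then on, the generation can cease to be the beginning of a known document only by disobeying a prefix in $B_0$ or $B_1$. This has probability at most $L\cdot6\mu/D=18\mu$, which proves \eqref{eq:claim}. By symmetry, $\E[\mu]$ is the favored fraction of $X$. So for large $N$,
\[
\E[r^\Pi(H)]\le N^{-1}+2N^{-1+\eps/3}+40N^{-1+2\eps/3}\le n^{-1+\eps}.
\]

Finally, $\Mtok(p^\Pi,p)=0$ for any partition. Let $\phi$ and $\hat\phi$ be the flows of $p$ and $\hat p$. Since $\hat\phi(B,a)=\hat\phi(B)\hat p^{\,\Pi}(a\mid B)$, the triangle inequality gives
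\[
\Mtok(\hat p^{\,\Pi},p)\le\Mis_\Pi(\hat p^{\,\Pi},p)\le\sum_{B,a}|\hat\phi(B,a)-\phi(B,a)|.
\]
At most eight terms are nonzero. Given $p$ and $\Pi$, each is the deviation of an average of $N$ i.i.d.\ variables in $[0,L]$ from its mean, and so has expectation at most $L/(2\sqrt N)$.
\end{proof}

\section{Proofs of Corollaries}\label{sec:cors}

Fix $\train$. Let $\Pi$ be the partition that defines $\Mst(g,\bar p)$, and put $q=\bar p^{\,\Pi}$ and $m=\bar p(U)$. Suppose that every unobserved factoid is true with posterior probability at most $e^{-s}$. As in \cite{kv}, linearity of expectation gives $\E[g(U\setminus H)\mid\train]\le e^{-s}$. With Lemma~\ref{lem:tv},
\begin{equation}\label{eq:reduce}
\E[g(H)\mid\train]\ge q(U)-\Mst(g,\bar p)-e^{-s}.
\end{equation}
The log-loss versions follow in the same way, from the other bound in Lemma~\ref{lem:tv}. By Lemma~\ref{lem:gt}, $\E[m]\ge\E[\MF]-1/n$. It remains to bound $q(U)$ in terms of $m$.

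\begin{proof}[Proof of Corollary~\ref{cor:sym}]
By symmetry, $O$ is a uniform subset of $X$ given its size, and the posterior treats all members of $X\setminus O$ alike. Each of them is true with posterior probability at most $e^{-s}$, by sparsity, so \eqref{eq:reduce} always holds. Each also has $\bar p(x)\le1/(|X|-n)\le2/|X|$.

Let $\lambda=1/(n^3L)$. Call a string \emph{common} if it is a substring of more than a $\lambda$ fraction of $X$, and \emph{rare} otherwise. As $L\ge2$, a document has at most $L^2$ substrings, including the empty one. So there are at most $L^2/\lambda=n^3L^3$ common strings.

Given $x\in X$, repeatedly cut off the shortest rare initial segment. If this produces $k$ pieces, attach the remainder to the last one, which stays rare. Otherwise $x$ consists of fewer than $k$ pieces, each a common string plus one token, followed by a common string. There are at most $(n^3L^3|\Sigma|)^k\le|X|/n^3$ such documents. So, except with probability $1/n^2$, every member of $O$ is cut into $k$ rare pieces.

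Given one member of $O$, another is uniform on the rest of $X$, and contains a given rare piece of the first with probability at most $\lambda$. Thus condition (i) of Theorem~\ref{thm:pieces} fails with probability at most $n^2L\lambda=1/n$. Condition (ii) holds for $\bar p$ with $\tau=2L\lambda=2/n^3$. Hence $q(U)\ge(1-2/k)m-2/n^2$, except with probability $1/n+1/n^2$. Take expectations in \eqref{eq:reduce}. The error terms total at most $2/n+3/n^2\le3/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Outside an event of probability $1/n$, \eqref{eq:reduce} holds and every unobserved factoid $y$ has $\bar p(f^{-1}(y))\le\Pr[y\in F\mid\train]\le e^{-s}$. Since $|O|\le K$, Theorem~\ref{thm:entropy} with $\theta=1/2$ gives
\[
s\bigl(m-220h\sqrt{\ln K}\bigr)\le s\,\bar p(G\cap U)\le\sum_{x\in G}\bar p(x)\ln\frac1{\bar p(x)}\le2\ln K+1\le3\ln K.
\]
Thus $q(U)\ge(m-3(\ln K)/s)/(220\sqrt{\ln K})-1/K$. Take expectations, using $g(H)\ge0$ on the exceptional event. That event and the passage from $\E[m]$ to $\E[\MF]$ each cost at most $1/(220n)$, and $1/K\le1/n$.
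\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:para}]
Outside the same event, $\bar p(x)\le1/P$ for all $x$, and $\bar p(x)\le e^{-s}/P$ on $U$. Let $\xi(m):=(sm-\ln n-1)_+/(s+\ln K)\in[0,1]$. If $\xi(m)>0$, apply Theorem~\ref{thm:entropy} with $\theta=\xi(m)/3$ and write $\beta=1-\bar p(G)$. Then
\[
(1-\beta)\ln P+(m-\beta)s\le(1+2\theta)\ln K+1.
\]
Since $\ln K=\ln n+\ln P$, this implies $\xi(m)\le\beta+2\theta$, so $\beta\ge\xi(m)/3$. The theorem's bound on $\beta$ now gives
\[
q(U)+\frac1K\ge\frac{\xi(m)^3}{1500\sqrt{\ln K}},
\]
which also holds when $\xi(m)=0$. The function $\xi(\cdot)^3$ is convex, nondecreasing and $3$-Lipschitz on $(-\infty,1]$. Apply Jensen's inequality and finish as in the previous proof.
\end{proof}

\section{Conclusions, limitations, and future work}\label{sec:conclusions}

Whether calibrated next-token prediction forces hallucination depends on which prefixes are pooled. Pooling by the next prediction permits a rate close to $1/n$. Pooling by state forces nearly the monofact rate in symmetric worlds. For general arbitrary facts with one description each, it forces the monofact rate divided by $\Theta(\sqrt{\log n})$ and no more.

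There are several limitations. First, our bounds hold in expectation, and the constants in Corollaries~\ref{cor:gen} and~\ref{cor:para} are too weak for numerical use. Second, we need $s$ or $\ln|X|$ to be a sufficiently large multiple of $\ln n$, and the full monofact rate is proved only for one description per fact. Third, we do not separate fluent falsehoods from ill-formed text. Fourth, if a model's predictions distinguish all prefixes, as a transformer's may, then exact state calibration means $g=\bar p$. The results are most informative for states that forget. Finally, the model of Theorem~\ref{thm:token} concentrates on a small share of the facts and pools prefixes of different lengths. It is a counterexample, and we do not propose it as a mitigation.

It would be useful to know what lies between the two notions. One could pool prefixes whose predictions agree for the next $w$ tokens and ask how large $w$ must be for a monofact bound to hold. One could also ask what follows when the output layer is optimal only among linear maps followed by a softmax.

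\appendix

\section{Good--Turing estimator bounds}

We need only the standard bound on the bias of the estimator, which also appears in \cite{kv}.

\begin{lemma}\label{lem:gt}
In any world, $\E[\MF]-1/n\le\E[p(U)]=\E[\bar p(U)]\le\E[\MF]$.
\end{lemma}

\begin{proof}
The equality holds because $U$ is determined by $\train$. Fix $p$ and let $z_y=p(f^{-1}(y))$. Then $\E[\MF]=\sum_yz_y(1-z_y)^{n-1}$ and $\E[p(U)]=\sum_yz_y(1-z_y)^n$. The difference is $\sum_yz_y^2(1-z_y)^{n-1}$, which lies in $[0,1/n]$ because $nz(1-z)^{n-1}\le1$ on $[0,1]$. Now average over $p$.
\end{proof}

\end{document}
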